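# Analysis of Hierarchical AoII without Dynkin's Formula: A Last-Transition Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Li, Zhang, Song and Xu compute the average hierarchical Age of Incorrect Information (AoII) from the balance equations of a Stochastic Hybrid System (SHS). We give a short, self-contained proof of their theorem for any finite irreducible Markov chain with nonnegative linear resets and zero, linear or exponential ageing. Looking back to the last transition gives one identity, and its limit gives all the balance equations whenever the steady-state means exist. The same identity shows that, from zero initial age, these means exist exactly when the equations have a nonnegative solution. No extended generator, Dynkin formula or eigenvalue analysis is used. We then recover their stability theorems for the noisy channel and the two-source collision channel by direct elimination. For the collision model in which the surviving update can be decoded, we obtain the exact stability region.

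## I. Introduction

The Age of Information (AoI) measures how old the latest update at a monitor is. The AoII [2] also accounts for content: it grows only while the monitor disagrees with the source. In the hierarchical AoII of Xu et al. [1], the growth depends on the system state. The age may stay at zero, grow with a constant slope, or grow exponentially. Their main result, [1, Theorem 1], reduces the average of such a process to a finite linear system.

The existing proof has several layers. The states with constant slope are handled by quoting Yates [4], who builds on Yates and Kaul [3]. Those works derive differential equations for the moments from the extended generator and Dynkin's formula, and then analyze their stability in matrix form. The exponential states need a further generator calculation in [1], where convergence is referred to positive recurrence and to the ergodicity technique of [5]. Finally, the stability conditions come from an eight-case sign analysis for the noisy channel and an expanded $4\times4$ determinant for the collision channel.

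Other routes are known for particular queues. Karasakal, Li and Uysal [6] obtain the moment differential equations of a priority queue by a small-step expansion. Rizk and Le Boudec [7] use Palm calculus and time reversal, and Akar and Ulukus [8] use absorbing Markov chains. These works concern ages of unit slope. Mean stability under multiplicative growth is studied in the theory of positive jump linear systems [9], [10].

Our proof rests on one observation. Suppose a state is left at rate $d$ and amplifies the age at exponential rate $k$. After $s$ time units, the visit is still running with probability $e^{-ds}$, and the age has been multiplied by $e^{ks}$. In the mean, exponential ageing therefore just replaces $d$ by $d-k$. The contributions are as follows.

- We prove all three parts of [1, Theorem 1] together, under the same hypothesis that the steady-state means exist (Theorem 1). The entire proof is Appendix A.
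- We settle that hypothesis by monotonicity (Theorem 2). From zero initial age, the means converge to the least nonnegative solution of the equations if there is one. Otherwise their sum diverges.
- We derive exact stability conditions for the two channel models in the main text of [1], with positive rates and nondegenerate probabilities (Theorems 3 and 4). They imply [1, Theorems 2 and 3], with the parameter orderings in the former read as standing assumptions.

The ingredients are classical. Decomposing at the last jump, and finding minimal solutions by counting jumps, go back to Feller [11]; see also [12, Ch. 2]. Monotonicity from an empty initial state is Loynes' argument [13]. Our contribution is to show that they suffice here. The balance equations themselves are due to [1], [3], [4].

## II. System Model

### A. Basic Settings of AoII SHSs

The discrete state $q(t)$ is an irreducible continuous-time Markov chain on a finite set $\mathbb Q$. The age is a nonnegative row vector $\mathbf x(t)\in\mathbb R^n$. Paths are right-continuous.

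There are finitely many transitions $l$, and self-transitions are allowed. Transition $l$ fires at rate $\lambda_l$ in state $q_l$ and replaces $\mathbf x$ by $\mathbf x\mathbf A_l$, where $\mathbf A_l\ge0$. All vector and matrix inequalities are entrywise. Between transitions, the age in state $q$ obeys

$$\dot{\mathbf x}=\mathbf b_q+k_q\mathbf x,\qquad \mathbf b_q\ge\mathbf 0,\quad k_q\ge0. \tag{1}$$

The constant growth rates of [1] are the case $k_q=0$, and its linear growth rates are the case $\mathbf b_q=\mathbf 0$. The initial age has finite mean and, given $q(0)$, is independent of the later transitions.

Let $\mathcal L^i_q$ and $\mathcal L^o_q$ be the sets of transitions into and out of $q$, and put

$$d_q=\sum_{l\in\mathcal L^o_q}\lambda_l,\qquad c_q=d_q-k_q .$$

No sign is assumed for $c_q$.

### B. Steady-State Quantities

With $\delta$ the Kronecker delta, define

$$\pi_q(t)=\Pr[q(t)=q],\qquad \mathbf v_q(t)=\mathrm E[\mathbf x(t)\delta_{q,q(t)}].$$

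As in [1], the steady-state means are the limits $\mathbf v_q=\lim_{t\to\infty}\mathbf v_q(t)$, when these exist and are finite. The average AoII is the limit of the monitor's component of $\mathrm E[\mathbf x(t)]$.

We use one textbook theorem [12, Ch. 3]. A finite irreducible chain has a unique invariant distribution $\boldsymbol\pi$, it is positive, and $\pi_q(t)\to\pi_q$ from every initial distribution.

Expectations are allowed to take values in $[0,\infty]$, with $0\cdot\infty=0$. Every exchange of sums, integrals and expectations below involves only nonnegative terms.

## III. SHSs Analysis by the Last Transition

### A. Calculation of the Average AoII

Age enters state $q$ through the slope $\mathbf b_q$ and through incoming transitions. The mean rate of this inflow is

$$\mathbf a_q(t)=\mathbf b_q\pi_q(t)+\sum_{l\in\mathcal L^i_q}\lambda_l\mathbf v_{q_l}(t)\mathbf A_l .$$

**Lemma 1.** *For every state $q$ and all $t,h\ge0$,*

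$$\mathbf v_q(t+h)=e^{-c_qh}\mathbf v_q(t)+\int_0^h e^{-c_q(h-s)}\mathbf a_q(t+s)\,\mathrm ds. \tag{2}$$

The main theorem is the limit of (2) as $t\to\infty$ with $h$ fixed.

**Theorem 1** ([1, Theorem 1]). *Suppose that, from some initial condition, the limits $\mathbf v_q$ exist and are finite. Then*

$$(d_q-k_q)\mathbf v_q=\mathbf b_q\pi_q+\sum_{l\in\mathcal L^i_q}\lambda_l\mathbf v_{q_l}\mathbf A_l,\qquad q\in\mathbb Q, \tag{3}$$

*and $\mathrm E[\mathbf x(t)]\to\sum_q\mathbf v_q$. In particular:*

*(i) With no assumption on the age, $d_q\pi_q=\sum_{l\in\mathcal L^i_q}\lambda_l\pi_{q_l}$.*

*(ii) If $\dot{\mathbf x}=\mathbf b_q$ in state $q$, then $d_q\mathbf v_q=\mathbf b_q\pi_q+\sum_{l\in\mathcal L^i_q}\lambda_l\mathbf v_{q_l}\mathbf A_l$.*

*(iii) If $\dot{\mathbf x}=k_q\mathbf x$ in state $q$, then $(d_q-k_q)\mathbf v_q=\sum_{l\in\mathcal L^i_q}\lambda_l\mathbf v_{q_l}\mathbf A_l$.*

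Lemma 1 and Theorem 1 are proved in Appendix A.

### B. Steady-State Stability

Equations (3) also decide whether the limits exist. Write $\mathbf v(t)$ for the row vector that lists all the $\mathbf v_q(t)$.

**Theorem 2.**

*(a) If (3) has a finite nonnegative solution, then it has a least one, $\mathbf v^*$. Moreover, $\mathbf v(t)\to\mathbf v^*$ whenever $\mathbf v(0)$ vanishes in every entry where $\mathbf v^*$ vanishes. This includes $\mathbf x(0)=\mathbf 0$ with any law of $q(0)$.*

*(b) Otherwise, $\mathrm E[x_1(t)+\dots+x_n(t)]\to\infty$ from every initial condition.*

The proof is in Appendix B.

*Remark 1.* If all entries of all $\mathbf b_q$ are positive, then (3) forces every entry of $\mathbf v^*$ to be positive. Part (a) then covers every initial condition, which gives the first-moment statement of [4, Theorem 1]. In general some condition on $\mathbf v(0)$ is needed, since a component that never grows and is never reset keeps its initial value.

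## IV. SHSs Analysis over the Noisy Channel

### A. SHSs Formulation

Updates arrive at a preemptive M/M/1/1 queue at rate $\lambda>0$ and are served at rate $\mu>0$. An update has new content with probability $p\in(0,1]$. Decoding fails with probability $p_e=1-p_c\in(0,1)$. Table I gives the model of [1], in which $0_c$ is the matched state and $m_1,m_2,k_1,k_2>0$.

**Table I. Noisy channel**

| State | $\dot x$, scheme 1 | $\dot x$, scheme 2 | Next state (rate) |
|---|---|---|---|
| $0_c$ | $0$ | $0$ | $1_m\ (p\lambda)$ |
| $1_m$ | $1$ | $1$ | $0_c\ (p_c\mu)$, $0_e\ (p_e\mu)$, $1_u\ (p\lambda)$ |
| $0_e$ | $m_1$ | $k_1x$ | $1_u\ (\lambda)$ |
| $1_u$ | $m_2$ | $k_2x$ | $0_c\ (p_c\mu)$, $0_e\ (p_e\mu)$ |

The following conventions apply here and in Section V. The monitor's AoII $x$, called $x_2$ in [1], is set to zero on entering a matched state and is unchanged by every other transition. It does not depend on the auxiliary component $x_1$. We may therefore take $n=1$ and omit self-transitions. The AoII is zero in matched states, including at time $0$.

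For $\rho=\lambda/\mu$ and $Z=p_c+p(\rho+p_e)$, Theorem 1(i) gives

$$\pi_{0_c}=\frac{p_c}{Z},\quad \pi_{0_e}=\frac{pp_e}{Z},\quad \pi_{1_m}=\frac{p\rho\,p_c}{Z(1+p\rho)},\quad \pi_{1_u}=\frac{p\rho(p\rho+p_e)}{Z(1+p\rho)} .$$

### B. Average AoII and Stability Conditions

**Theorem 3.** *In the model of Section IV-A, the average AoII under scheme 1 is always finite and equals*

$$x_a=\frac{m_1\pi_{0_e}(1+\rho)+(p_e+\rho)(\pi_{1_m}+m_2\pi_{1_u})}{\lambda p_c}. \tag{4}$$

*Under scheme 2, a finite average AoII exists if and only if*

$$k_1<\lambda,\qquad k_2<\mu,\qquad \Delta:=(\lambda-k_1)(\mu-k_2)-p_e\lambda\mu>0. \tag{5}$$

*It then equals*

$$x_b=\frac{\pi_{1_m}}{p\lambda+\mu}\cdot\frac{(\lambda-k_1+p_e\mu)(\mu-k_2+p\lambda)}{\Delta}. \tag{6}$$

The proof is in Appendix C. Formulas (4) and (6) are [1, Corollaries 1 and 2].

*Remark 2.* The determinant in [1, Theorem 2] is $\det(\mathbf C)=\Delta/[(\lambda-k_1)(\mu-k_2)]$, so (5) is the condition given there, without the orderings $\lambda<\mu$ and $k_1<k_2$. Those orderings must be read as modelling assumptions, because (5) shows that stability does not require them.

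## V. SHSs Analysis over the Collision Channel

### A. SHSs Formulation

Now the channel is noise-free, and a contender has arrival rate $\lambda_c>0$ and service rate $\mu_c>0$. As before, $\lambda,\mu,k_1,k_2>0$ and $p\in(0,1]$. When two transmissions overlap, the first to finish is lost and the other can still be decoded. This is collision case 1) of [1], shown in Table II. The matched states are $0_c$ and $1_c$.

**Table II. Collision channel**

| State | $\dot x$, scheme 3 | Next state (rate) |
|---|---|---|
| $0_c$ | $0$ | $1_c\ (\lambda_c)$, $1_m\ (p\lambda)$ |
| $1_c$ | $0$ | $0_c\ (\mu_c)$, $2_m\ (p\lambda)$ |
| $1_m$ | $1$ | $0_c\ (\mu)$, $2_m\ (\lambda_c)$, $1_u\ (p\lambda)$ |
| $2_m$ | $1$ | $1_m\ (\mu_c)$, $1_e\ (\mu)$, $2_u\ (p\lambda)$ |
| $0_e$ | $k_1x$ | $1_e\ (\lambda_c)$, $1_u\ (\lambda)$ |
| $1_e$ | $k_1x$ | $0_e\ (\mu_c)$, $2_u\ (\lambda)$ |
| $1_u$ | $k_1x$ | $0_c\ (\mu)$, $2_u\ (\lambda_c)$ |
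| $2_u$ | $k_2x$ | $1_u\ (\mu_c)$, $1_e\ (\mu)$ |

### B. Exact Conditions of Steady-State Stability

Put

$$\alpha_1=\lambda+\lambda_c-k_1,\quad \alpha_2=\lambda+\mu_c-k_1,\quad \alpha_3=\lambda_c+\mu-k_1,\quad \alpha_4=\mu+\mu_c-k_2,$$

$$\eta=\alpha_1\alpha_2-\lambda_c\mu_c=(\lambda-k_1)(\alpha_1+\mu_c).$$

When $\eta$ and $\alpha_3$ are positive, also put

$$\gamma=\frac{\lambda\mu}{\eta}\Big(\alpha_1+\frac{\lambda_c\mu_c}{\alpha_3}\Big),\qquad \kappa=\mu+\mu_c-\frac{\lambda_c\mu_c}{\alpha_3}-\gamma .$$

**Theorem 4.** *In the model of Section V-A, a finite average AoII exists if and only if*

$$k_1<\min\{\lambda,\lambda_c+\mu\}\quad\text{and}\quad k_2<\kappa. \tag{7}$$

*If $\lambda_c=\lambda$ and $\mu_c=\mu$, the threshold is*

$$\kappa=\frac{2\mu\,[k_1^2-(2\lambda+\mu)k_1+\lambda\mu]}{(\lambda-k_1)(2\lambda+\mu-k_1)}. \tag{8}$$

The proof is in Appendix D, which also gives the average by back substitution.

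*Remark 3.* Appendix D shows that the matrix $\mathbf D$ of [1] has determinant $\eta(\kappa-k_2)/(\alpha_1\alpha_2\alpha_4)$. Hence the sufficient conditions of [1, Theorem 3], namely $k_1<\lambda$, $k_1<k_2<\mu$ and $\det(\mathbf D)>0$, imply (7). The fraction in the symmetric part of that theorem is (8). The restriction $k_2<\mu$ is not necessary. For example, $\lambda=\lambda_c=2$, $\mu=\mu_c=10$ and $k_1=1$ give $\kappa=140/13>\mu$.

## VI. Discussions and Conclusions

Identity (2) is the integrated form of the usual moment differential equation. Obtaining it directly from the sample paths saves work in three places.

First, all its terms are nonnegative, so no growth estimate is needed to justify it. Dynkin's formula does need such a justification, because the test function $\mathbf x\,\delta_{q,q(t)}$ is unbounded. Second, the steady state follows from the convergence of the means alone, and no derivative has to be shown to vanish. Third, the right side of (2) is monotone in the means. Stability therefore reduces to finding a nonnegative solution, without a recurrence or ergodicity theorem for the age process.

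We have considered first moments and constant transition rates, as in [1]. The higher moments of [4] and the age-dependent rates of [5] are not treated.

## Appendix A: Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* By restarting the process at time $t$, we may take $t=0$. Let $g(s)=e^{k_q(h-s)}$ if no transition occurs in $(s,h]$, and $g(s)=0$ otherwise. Let $T_l$ be the set of times in $(0,h]$ at which $l$ fires. Solving (1) from the last transition, or from time $0$ if there is none, gives

$$\mathbf x(h)\delta_{q,q(h)}=g(0)\mathbf x(0)\delta_{q,q(0)}+\int_0^h g(s)\mathbf b_q\delta_{q,q(s)}\,\mathrm ds+\sum_{l\in\mathcal L^i_q}\sum_{s\in T_l}g(s)\mathbf x(s^-)\mathbf A_l. \tag{9}$$

Take expectations. In each term the chain is in state $q$ at time $s$. Given the past, it makes no transition in $(s,h]$ with probability $e^{-d_q(h-s)}$. So $g(s)$ may be replaced by $\varphi(s)=e^{-c_q(h-s)}$. Equation (2) now follows from

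$$\mathrm E\sum_{s\in T_l}\varphi(s)\mathbf x(s^-)=\lambda_l\int_0^h\varphi(s)\mathbf v_{q_l}(s)\,\mathrm ds. \tag{10}$$

To verify this standard rate identity, condition on the history up to the start $\tau<h$ of a holding period in $q_l$. During that period the age follows a known curve $\mathbf y(s)$. The period is still running at time $s$ with probability $e^{-d_{q_l}(s-\tau)}$, and it ends at $s$ through $l$ with density $\lambda_le^{-d_{q_l}(s-\tau)}$. It thus contributes $\lambda_l\int_\tau^h\varphi(s)\mathbf y(s)e^{-d_{q_l}(s-\tau)}\,\mathrm ds$ to each side. Summing over the holding periods proves (10). ∎

*Proof of Theorem 1.* By hypothesis, $\mathbf a_q(t)$ tends to the right side of (3), which we call $\mathbf a_q$. Put $h=1$ in (2) and let $t\to\infty$:

$$(1-e^{-c_q})\mathbf v_q=J\mathbf a_q,\qquad J=\int_0^1e^{-c_qs}\,\mathrm ds>0 .$$

Since $1-e^{-c_q}=c_qJ$, this is (3). Parts (ii) and (iii) are the cases $k_q=0$ and $\mathbf b_q=\mathbf 0$. Part (i) is (3) for the constant process $x\equiv1$, which has $b_q=k_q=0$, $A_l=1$ and $v_q(t)=\pi_q(t)$. Finally, $\mathrm E[\mathbf x(t)]=\sum_q\mathbf v_q(t)\to\sum_q\mathbf v_q$. ∎

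## Appendix B: Proof of Theorem 2

The dynamics are affine, so $\mathbf x(h+t)=\mathbf x(h)\boldsymbol\Phi+\mathbf z$, where $\boldsymbol\Phi\ge0$ and $\mathbf z\ge\mathbf 0$ depend only on $q(h)$ and the transitions in $(h,h+t]$. Let the $(r,q)$ blocks of $\mathbf G(t)$ and $\mathbf W(t)$ be the means of $\boldsymbol\Phi\delta_{q,q(h+t)}$ and $\mathbf z\delta_{q,q(h+t)}$ given $q(h)=r$. By the Markov property, these nonnegative matrices do not depend on $h$, and

$$\mathbf v(h+t)=\mathbf v(h)\mathbf G(t)+\boldsymbol\pi(h)\mathbf W(t). \tag{11}$$

*1) Monotonicity.* Start with $q(0)\sim\boldsymbol\pi$ and $\mathbf x(0)=\mathbf 0$. The vector of means is then $\mathbf w(t)=\boldsymbol\pi\mathbf W(t)$, and (11) reads

$$\mathbf w(h+t)=\mathbf w(h)\mathbf G(t)+\mathbf w(t). \tag{12}$$

So $\mathbf w(t)$ increases to a limit $\mathbf v^*$. If this limit is finite, it solves (3) by Theorem 1.

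*2) Minimality.* Let $\mathbf u\ge\mathbf 0$ be a finite solution of (3). Define $\mathbf w^{(j)}(t)$ like $\mathbf w(t)$, but count only paths with fewer than $j$ transitions in $(0,t]$. Then $\mathbf w^{(0)}=\mathbf 0$.

Suppose $\mathbf w^{(j)}\le\mathbf u$ at all times. On a path counted by $\mathbf w^{(j+1)}$, every transition ends one of the first $j$ holding periods. Using (9), and summing over only those periods in (10), we get

$$\begin{aligned}\mathbf w^{(j+1)}_q(t)&\le\int_0^te^{-c_q(t-s)}\Big[\mathbf b_q\pi_q+\sum_{l\in\mathcal L^i_q}\lambda_l\mathbf w^{(j)}_{q_l}(s)\mathbf A_l\Big]\mathrm ds\\&\le\int_0^te^{-c_q(t-s)}c_q\mathbf u_q\,\mathrm ds=(1-e^{-c_qt})\mathbf u_q\le\mathbf u_q .\end{aligned}$$

Letting $j\to\infty$ and then $t\to\infty$ gives $\mathbf v^*\le\mathbf u$. Thus $\mathbf v^*$ is finite exactly when (3) has a finite nonnegative solution, and it is then the least one.

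*3) Other initial conditions.* By (11),

$$\mathbf v(2t)=\mathbf v(t)\mathbf G(t)+\boldsymbol\pi(t)\mathbf W(t).$$

The second term tends to $\mathbf v^*$, because $\mathbf W\ge0$ and $\pi_r(t)/\pi_r\to1$ for every $r$. This proves (b), where $\mathbf v^*$ has an infinite entry.

In case (a), letting $h\to\infty$ in (12) gives $\mathbf v^*\mathbf G(t)=\mathbf v^*-\mathbf w(t)\to\mathbf 0$. Choose $K$ with $\mathbf v(0)\le K\mathbf v^*$ and $\boldsymbol\pi(0)\le K\boldsymbol\pi$. Then (11) with $h=0$ gives $\mathbf v(t)\le K\mathbf v^*$. So the first term is at most $K\mathbf v^*\mathbf G(t)$, which tends to zero. ∎

## Appendix C: Proof of Theorem 3

In both schemes, (3) gives $v_{0_c}=0$ and $v_{1_m}=\pi_{1_m}/(p\lambda+\mu)>0$. By Theorem 2, we need only decide whether the other two equations have a nonnegative solution. The solutions found below are unique and positive in every mismatched state, so Theorem 2(a) covers all the initial conditions of Section IV-A.

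*Scheme 1.* With $S=v_{1_m}+v_{1_u}$, the equations are

$$\lambda v_{0_e}=m_1\pi_{0_e}+p_e\mu S,\qquad \mu v_{1_u}=m_2\pi_{1_u}+\lambda v_{0_e}+p\lambda v_{1_m}.$$

Adding both to $(p\lambda+\mu)v_{1_m}=\pi_{1_m}$ gives $p_c\mu S=\pi_{1_m}+m_1\pi_{0_e}+m_2\pi_{1_u}$. Hence $S$, $v_{0_e}$ and $v_{1_u}$ are positive, and $S+v_{0_e}$ equals (4).

*Scheme 2.* The equations are

$$(\lambda-k_1)v_{0_e}=p_e\mu(v_{1_m}+v_{1_u}),\qquad(\mu-k_2)v_{1_u}=\lambda v_{0_e}+p\lambda v_{1_m}.$$

For a nonnegative solution both right sides are positive, so $k_1<\lambda$ and $k_2<\mu$. Elimination gives

$$\Delta\,v_{0_e}=p_e\mu(\mu-k_2+p\lambda)\,v_{1_m},\qquad \Delta\,v_{1_u}=\lambda\,[p_e\mu+p(\lambda-k_1)]\,v_{1_m},$$

so $\Delta>0$. Conversely, under (5) these formulas define a positive solution, and $v_{1_m}+v_{0_e}+v_{1_u}$ equals (6). ∎

## Appendix D: Proof of Theorem 4

Here $\boldsymbol\pi$ is the invariant distribution of Table II. Equations (3) give $v_{0_c}=v_{1_c}=0$. With $\nu=p\lambda+\mu$, they also give

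$$(\nu+\lambda_c)v_{1_m}=\pi_{1_m}+\mu_cv_{2_m},\qquad(\nu+\mu_c)v_{2_m}=\pi_{2_m}+\lambda_cv_{1_m}.$$

The unique solution of this pair is positive:

$$v_{1_m}=\frac{(\nu+\mu_c)\pi_{1_m}+\mu_c\pi_{2_m}}{\nu(\nu+\lambda_c+\mu_c)},\qquad v_{2_m}=\frac{(\nu+\lambda_c)\pi_{2_m}+\lambda_c\pi_{1_m}}{\nu(\nu+\lambda_c+\mu_c)}.$$

The remaining equations are

$$\begin{aligned}\alpha_1v_{0_e}&=\mu_cv_{1_e},\\ \alpha_2v_{1_e}&=\lambda_cv_{0_e}+\mu(v_{2_m}+v_{2_u}),\\ \alpha_3v_{1_u}&=p\lambda v_{1_m}+\lambda v_{0_e}+\mu_cv_{2_u},\\ \alpha_4v_{2_u}&=p\lambda v_{2_m}+\lambda v_{1_e}+\lambda_cv_{1_u}.\end{aligned} \tag{13}$$

Suppose (13) has a nonnegative solution. The second equation gives $v_{1_e}>0$, and the first then gives $\alpha_1>0$. The third gives $\alpha_3>0$, that is, $k_1<\lambda_c+\mu$. The first two equations imply

$$\eta v_{0_e}=\mu\mu_c(v_{2_m}+v_{2_u}),\qquad \eta v_{1_e}=\mu\alpha_1(v_{2_m}+v_{2_u}). \tag{14}$$

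Hence $\eta>0$, and so $k_1<\lambda$. Substituting (14) and the third equation into the fourth yields

$$(\kappa-k_2)v_{2_u}=(p\lambda+\gamma)v_{2_m}+\frac{p\lambda\lambda_c}{\alpha_3}v_{1_m}. \tag{15}$$

The right side is positive, so $k_2<\kappa$.

Conversely, assume (7). Then (15), (14) and the third equation of (13) determine in turn a unique solution, and it is positive. By Theorem 2, condition (7) is necessary and sufficient, and the average AoII is the sum of the six positive means.

The pivots of this elimination are $\alpha_1$, $\eta/\alpha_1$, $\alpha_3$ and $\kappa-k_2$. The matrix $\mathbf D$ of [1] is the coefficient matrix of (13) with row $i$ divided by $\alpha_i$, which gives the determinant in Remark 3.

In the symmetric case, $\alpha_2=\alpha_3$ and $\eta+\lambda\mu=\alpha_1\alpha_3$. Therefore $\kappa=2\mu-2\lambda\mu\alpha_1/\eta$, which is (8). ∎
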